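\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\relu}{h}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathop{\mathrm{Var}}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\defeq}{\mathrel{{:}{=}}}
\newcommand{\indexset}[2][1]{\{#1..#2\}}
\newcommand{\indicator}[1]{\mathbf{1}\{#1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Complexity of Random ReLU DNNs:\\ Exact Means and a Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute exactly the expected number of breakpoints of a random ReLU deep neural network with one-dimensional input. For hidden widths $n_1,\dots,n_L$ it equals $\sum_{\ell} n_\ell\prod_{k\ne\ell}(1-2^{-n_k})$, at every width and depth and for every sign-symmetric initialization with a density. We extend the formula to arbitrary sparse connection patterns and, for activation regions, to every input dimension. For one-dimensional He-initialized networks of fixed depth $L\ge2$ and proportionally growing widths, we also prove that the number of breakpoints is asymptotically Gaussian, with variance linear in the number of neurons.
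\end{abstract}

\section{Introduction}

A Deep Neural Network (DNN) built from Rectified Linear Units (ReLUs) computes a piecewise-affine map, and the number of pieces is a standard measure of its expressivity. Carefully chosen weights make this number exponential in the depth \cite{montufar}. Random weights produce far fewer pieces, and the total number $N$ of hidden neurons becomes the relevant scale.

For one-dimensional (1D) input, Chen, Gamst and Walker \cite{chen} observed about $N$ breakpoints. They conjectured that, for symmetric continuous weights and biases, every pre-activation has one zero on average. Hanin and Rolnick \cite{hr1,hr2} bounded the expected density of regions from above (see also \cite{goujon}). They predicted that a wide network on $\R^d$ has, to leading order, as many activation regions as a one-layer network of the same size, namely $\sum_{k\le d}\binom Nk$. Wang \cite{wang} compared shallow and deep networks in three special families.

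Kogan, Jananthan and Kepner \cite{kjk} used the infinite-width Gaussian process to obtain the expected breakpoint count $N+o(N)$ for 1D He-initialized networks. They left open both higher dimensions and the limiting distribution of the count. \"Ozkan and Hirsch \cite{oh} derived the leading term on compact intervals from the finite network, for Gaussian parameters, fixed depth and proportional widths, again with error $o(N)$. For $d\ge2$ they found the leading surface measure of the region boundaries. Finally, the thesis of Montens \cite{montens} announces a proof, under mild assumptions, of a depth-independent formula for the expectation conjectured in 2019. We know that work only from its abstract. We take its formula to be the Hanin--Rolnick prediction, and we claim no priority for the depth-independent value or for our route to it.

This paper strengthens the theorem of \cite{kjk} in three ways. First, the asymptotic mean becomes an identity that needs no limit, no Gaussianity and no full connectivity. Second, we give the exact dependence of the mean number of activation regions on all layer widths in every dimension, which locates a sharp threshold beyond which the depth-independent prediction fails. Third, we find the limiting distribution and the asymptotic variance of the 1D count for proportional widths. To our knowledge, no limit law for this count was known for deep networks.

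\S\ref{sec:background} fixes notation and the random model. \S\ref{sec:sparsity} introduces sparse connection patterns. \S\ref{sec:regions} states the results and \S\ref{sec:proof} proves them, with two technical estimates deferred to the appendices.

\section{Background}\label{sec:background}

We write $\indexset[a]{b}$ for the integers from $a$ to $b$ and $\relu(y)\defeq\max(y,0)$. The symbol $|\cdot|$ denotes cardinality or the Euclidean norm of a vector or matrix, $\preceq$ is the positive semidefinite order, and $\|X\|_p\defeq(\Exp|X|^p)^{1/p}$. We put
\begin{equation*}
B(N,d)\defeq\sum_{k=0}^d\binom Nk,\qquad
\beta(m,r)\defeq2^{-m}\sum_{i\ge r}\binom mi,
\end{equation*}
so $\beta(m,r)$ is the chance of at least $r$ heads in $m$ fair tosses.

\begin{definition}
A \emph{topology} is a tuple $T=(n_0,\dots,n_L,1)$ of positive integers, where $L\ge1$ and $d\defeq n_0$. Weight matrices $W^{(\ell)}$ and bias vectors $b^{(\ell)}$ of matching sizes define the \emph{pre-activations}
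\begin{align*}
s^{(1)}(x)&\defeq W^{(1)}x+b^{(1)},\\
s^{(\ell+1)}(x)&\defeq W^{(\ell+1)}\relu\big(s^{(\ell)}(x)\big)+b^{(\ell+1)},
\end{align*}
and the \emph{ReLU DNN} $\Phi\defeq s^{(L+1)}\colon\R^d\to\R$.
\end{definition}

Let $V$ be the set of hidden neurons, $N\defeq|V|=n_1+\dots+n_L$, and let $s_u$ be the pre-activation of $u\in V$. For $A\subseteq V$, the part of $A$ in layer $\ell$ is $A_\ell$.

\begin{definition}
An initialization is \emph{symmetric} if the vector of all weights and biases has a Lebesgue density and its law is unchanged when any one coordinate is negated. The \emph{He initialization} \cite{he,kjk} has independent parameters $W^{(\ell)}_{ji}\sim\Normal(0,2/n_{\ell-1})$ and $b^{(\ell)}_j\sim\Normal(0,\sigma_b^2)$, with $\sigma_b>0$.
\end{definition}

Independent parameters with even densities are symmetric, whatever their scales and tails. Under a symmetric initialization, a nonzero polynomial in the parameters is almost surely (a.s.) nonzero.

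We use two classical results. The first is Zaslavsky's theorem \cite{zaslavsky} in Whitney's form \cite[Thms.~2.4, 2.5]{stanley}: finitely many distinct affine hyperplanes $H_i$ cut $\R^d$ into
\begin{equation}\label{eq:zas}
\sum_{S:\,H_S\ne\emptyset}(-1)^{|S|-\operatorname{codim}H_S}
\end{equation}
regions, where $H_S\defeq\bigcap_{i\in S}H_i$ and $H_\emptyset\defeq\R^d$. The second is the martingale central limit theorem \cite[Cor.~3.1 and the following remarks]{hall}. Suppose that, in a martingale difference array, the row sums of conditional variances tend in probability to a constant $\tau^2$ and the row sums of fourth moments tend to $0$. Then the row sums converge in distribution to $\Normal(0,\tau^2)$.

\section{Sparsity}\label{sec:sparsity}

One motivation in \cite{kjk} for counting regions is the study of sparse networks such as RadiX-Nets \cite{radix}, although the theorem there concerns fully connected ones. Our 1D formula covers both.

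\begin{definition}
A \emph{connection pattern} is a fixed subset of the connections of $T$. The other weights are set to zero, and symmetry is required of the remaining weights and all biases. A \emph{route} is a directed path from an input to the output along retained connections.
\end{definition}

\begin{definition}
For $u\in V$, let $A$ be a uniformly random subset of $V\setminus\{u\}$. The \emph{route probability} $p_u$ is the probability that some route through $u$ has all its other hidden neurons in $A$.
\end{definition}

In a fully connected network such a route exists exactly when $A$ meets every other hidden layer, so
\begin{equation}\label{eq:pu}
p_u=\prod_{k\in\indexset{L}\setminus\{\ell\}}(1-2^{-n_k})\qquad(u\in V_\ell).
\end{equation}
Few connections are needed to keep $p_u$ near $1$. Suppose that all input and output connections are retained and that each hidden neuron has at least $r$ neighbors in each adjacent hidden layer. Extending a path from $u$ one layer at a time in both directions gives
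\begin{equation}\label{eq:greedy}
p_u\ge(1-2^{-r})^{L-1}.
\end{equation}
Networks below are fully connected unless a connection pattern is mentioned.

\section{Linear Regions}\label{sec:regions}

\begin{definition}
The \emph{linear regions} of $\Phi$ are the connected components of the set of points near which $\Phi$ is affine, and $\Lambda(T)$ is their number. When $d=1$, the number of \emph{breakpoints}, where $\Phi'$ does not exist, is $R(T)=\Lambda(T)-1$. The \emph{activation regions} are the nonempty sets among
\begin{equation*}
P_A\defeq\{x: s_u(x)>0\ (u\in A),\ s_u(x)<0\ (u\in V\setminus A)\}
\end{equation*}
for $A\subseteq V$, and $M(T)$ is their number.
\end{definition}

\begin{theorem}\label{thm:1d}
Let $d=1$. For every connection pattern and every symmetric initialization, $\Exp[R(T)]=\sum_{u\in V}p_u$. In the fully connected case,
\begin{equation*}
\Exp[R(T)]=\sum_{\ell=1}^L n_\ell\prod_{k\in\indexset{L}\setminus\{\ell\}}\big(1-2^{-n_k}\big),
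\end{equation*}
and a pre-activation in hidden layer $\ell$ has $\prod_{k=1}^{\ell-1}(1-2^{-n_k})$ zeros on average.
\end{theorem}

In particular $0\le N-\Exp[R(T)]\le N\sum_\ell2^{-n_\ell}$, which contains the theorem of \cite{kjk}. The last assertion is the exact form of the one-zero conjecture of \cite{chen}. If all widths equal $n$, the mean is $nL(1-2^{-n})^{L-1}$, so $\Exp[R(T)]/N\to1$ if and only if $(L-1)2^{-n}\to0$. Under the degree condition of \eqref{eq:greedy}, a sparse network still has at least $N(1-L2^{-r})$ breakpoints on average.

\begin{theorem}\label{thm:dd}
For every topology and every symmetric initialization,
\begin{equation*}
\Exp[M(T)]=\sum_{k_1,\dots,k_L}\ \prod_{\ell=1}^L\binom{n_\ell}{k_\ell}\,
\beta\Big(n_\ell-k_\ell,\sum_{i>\ell}k_i\Big),
\end{equation*}
where the sum is over $k_\ell\in\indexset[0]{n_\ell}$ with $k_1+\dots+k_L\le d$. Moreover,
\begin{equation*}
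\Exp[M(T)]\prod_{\ell=1}^L(1-2^{-n_\ell})\le\Exp[\Lambda(T)]\le\Exp[M(T)].
\end{equation*}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let the initialization be symmetric.
\begin{enumerate}[(i)]
\item $\prod_{\ell}\beta(n_\ell,d)\le\Exp[M(T)]/B(N,d)\le1$, and the upper bound is strict whenever $L\ge2$.
\item Fix $L\ge2$, let all hidden widths equal $n\to\infty$, and let $d/n\to\gamma$. Then
\begin{equation*}
\frac{\Exp[\Lambda(T)]}{B(N,d)}\to
\begin{cases}1,&\gamma<L/(2L-1),\\0,&\gamma>L/(2L-1).\end{cases}
\end{equation*}
\end{enumerate}
\end{corollary}

Thus $\Exp[\Lambda(T)]\sim N^d/d!$ when $d$ and $L$ are fixed and $\min_\ell n_\ell\to\infty$. The last theorem describes the fluctuations.

\begin{theorem}\label{thm:clt}
Let $d=1$, fix $L\ge2$, and use the He initialization. If $N\to\infty$ with $n_\ell/N\to\alpha_\ell>0$ for every $\ell\in\indexset{L}$, then
\begin{equation*}
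\frac{R(T)-N}{\sqrt N}\Rightarrow\Normal(0,\tau^2),\qquad
\frac{\Var(R(T))}{N}\to\tau^2.
\end{equation*}
The constant $\tau^2$ is given by \eqref{eq:tau}, depends only on $\alpha_1,\dots,\alpha_L$, and satisfies $\alpha_L/2\le\tau^2<\infty$.
\end{theorem}

For $L=1$ the count is a.s.\ equal to $N$. At fixed depth and large proportional widths, the additional layers therefore change the mean by an exponentially small amount but create a variance of order $N$. This agrees with the suggestion in \cite{hr2} that depth should be visible in the fluctuations.

\section{Proof of Main Results}\label{sec:proof}

We first freeze the set of active neurons, which makes every pre-activation affine. A symmetry of the frozen network reverses any one of these functions and fixes the others (Lemma~\ref{lem:flip}). The probability that an activation pattern occurs then reduces to a count in a hyperplane arrangement, which gives Theorems~\ref{thm:1d} and~\ref{thm:dd}. Averaging over signs in this way goes back to Wendel \cite{wendel}, and Hanin and Nica \cite{hn} used sign symmetry to replace the ReLU gates at a single input by fair coins. For Theorem~\ref{thm:clt}, we linearize the conditional mean number of zeros (Proposition~\ref{prop:linear}), replace zeros by sign changes on a fixed grid (Proposition~\ref{prop:grid}), and obtain a martingale.

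\subsection{Frozen networks}

This subsection allows any connection pattern and any symmetric initialization. For $A\subseteq V$, replace the activation of each $u\in A$ by the identity and that of every other hidden neuron by the zero function. Call the resulting affine pre-activations $s^A_u$ and the output $\Phi^A$. Set $\epsilon^A_u\defeq1$ for $u\in A$ and $\epsilon^A_u\defeq-1$ otherwise.

\begin{lemma}\label{lem:freeze}
Suppose that $\epsilon^A_us_u(x)\ge0$ for all $u$, or that $\epsilon^A_us^A_u(x)\ge0$ for all $u$. Then $s_u(x)=s^A_u(x)$ for all $u$, and $\Phi(x)=\Phi^A(x)$. In particular,
\begin{equation*}
P_A=\{x:\epsilon^A_us^A_u(x)>0\text{ for all }u\in V\}.
\end{equation*}
\end{lemma}
\begin{proof}
The first-layer pre-activations agree. If those of layer $\ell$ agree at $x$, then either hypothesis makes the outputs of layer $\ell$ agree, and hence the pre-activations of layer $\ell+1$.
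\end{proof}

\begin{lemma}\label{lem:flip}
For all $A\subseteq V$ and $\eta\in\{\pm1\}^V$, the families $(\eta_us^A_u)_{u\in V}$ and $(s^A_u)_{u\in V}$ have the same law.
\end{lemma}
\begin{proof}
Negate the bias, the incoming weights and the outgoing weights of one neuron $u$. This preserves the law of the parameters and negates $s^A_u$. If $u\in A$, the two sign changes cancel in the next layer. If $u\notin A$, the next layer does not see $u$. All other $s^A_w$ are therefore unchanged. Do this in turn for each $u$ with $\eta_u=-1$.
\end{proof}

\begin{lemma}\label{lem:generic}
The following holds a.s.\ for all $A,S\subseteq V$. If the gradients $(\nabla s^A_u)_{u\in S}$ are linearly dependent, then the functions $(s^A_u)_{u\in S}$ have no common zero.
\end{lemma}
\begin{proof}
Fix the weights, which determine the gradients, and a nontrivial relation $\sum_{u\in S}c_u\nabla s^A_u=0$. A common zero forces $\sum_{u\in S}c_us^A_u(0)=0$. The map from the hidden biases to $(s^A_u(0))_{u\in V}$ is linear and triangular with unit diagonal, so this equation confines the biases to a hyperplane. By Fubini's theorem, the exceptional parameters form a Lebesgue null set.
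\end{proof}

\subsection{Expected counts}

Below we exclude cancellations by noting that different paths carry different monomials in the weights, an argument also used in \cite{oh}.

\begin{proof}[Proof of Theorem~\ref{thm:1d}]
Fix $u\in V$. Say that $A\subseteq V\setminus\{u\}$ \emph{feeds} $u$ if some directed path of retained connections from the input to $u$ has all its interior neurons in $A$. The slope of $s^A_u$ is the sum, over these paths, of the products of their weights. If $A$ feeds $u$, this is a nonzero polynomial, so $s^A_u$ a.s.\ has a unique zero $x_A$. Otherwise the slope vanishes, and $s^A_u$ has no zero by Lemma~\ref{lem:generic}. Since $d=1$, that lemma also gives $s^A_w(x_A)\ne0$ for all $w\ne u$.

For $A$ feeding $u$, consider the event
\begin{equation*}
E_{u,A}\defeq\{\epsilon^A_ws^A_w(x_A)>0\text{ for all }w\ne u\}.
\end{equation*}
By Lemma~\ref{lem:freeze}, the map $x\mapsto\{w:s_w(x)>0\}$ is a.s.\ a bijection from the zeros of $s_u$ to the sets $A$ that feed $u$ and for which $E_{u,A}$ occurs. Its inverse is $A\mapsto x_A$. In particular, no two neurons share a zero.

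The point $x_A$ depends only on $s^A_u$. By Lemma~\ref{lem:flip}, the signs of $(s^A_w(x_A))_{w\ne u}$ are therefore uniform on $\{\pm1\}^{N-1}$, and
\begin{equation}\label{eq:event}
\Pr(E_{u,A})=2^{-(N-1)}.
\end{equation}
Hence the mean number of zeros of $s_u$ is the fraction of sets $A$ that feed $u$. For a fully connected network and $u\in V_\ell$, this fraction is $\prod_{k=1}^{\ell-1}(1-2^{-n_k})$.

Every breakpoint is a zero of some hidden pre-activation. On $E_{u,A}$, all neurons other than $u$ keep their signs near $x_A$. There $s_u=s^A_u$, which changes sign. So $\Phi$ equals $\Phi^A$ on one side of $x_A$ and $\Phi^{A\cup\{u\}}$ on the other. The difference of these two slopes is the sum of the weight monomials of the routes through $u$ whose other hidden neurons lie in $A$. It is a.s.\ nonzero if such a route exists, in which case $A$ feeds $u$, and it is zero otherwise. By \eqref{eq:event}, the neuron $u$ contributes $p_u$ breakpoints on average. Sum over $u$ and apply \eqref{eq:pu}.
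\end{proof}

In higher dimensions we must decide which gradients are independent. Call $S\subseteq V$ \emph{$A$-free} if $|S|\le d$ and
\begin{equation}\label{eq:free}
|A_\ell\setminus S_\ell|\ge\sum_{i>\ell}|S_i|\qquad\text{for all }\ell\in\indexset{L}.
\end{equation}
The next lemma is an instance of Lindstr\"om's correspondence between disjoint paths and linear independence \cite{lindstrom}.

\begin{lemma}\label{lem:free}
In a fully connected network, a.s., the gradients $(\nabla s^A_u)_{u\in S}$ are linearly independent if and only if $S$ is $A$-free.
\end{lemma}
\begin{proof}
If $|S|>d$, they are dependent. Suppose \eqref{eq:free} fails at $\ell$. The gradients indexed by $S_\ell\cup\dots\cup S_L$ lie in the span of those indexed by $A_\ell\cup S_\ell$. Since $|A_\ell\cup S_\ell|<\sum_{i\ge\ell}|S_i|$, they are again dependent.

Now let $S$ be $A$-free. Assign distinct input coordinates to its elements. In each layer $\ell$, assign distinct neurons of $A_\ell\setminus S_\ell$ to the elements of $S$ in later layers. This produces vertex-disjoint paths from the inputs to $S$. With weight $1$ on these paths and $0$ elsewhere, the gradients are distinct coordinate vectors. Some $|S|\times|S|$ minor of the gradient matrix is thus a nonzero polynomial in the weights.
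\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dd}]
Fix $A$, and let $r_A$ be the number of $\eta\in\{\pm1\}^V$ for which $\{x:\eta_us^A_u(x)>0\text{ for all }u\}$ is nonempty. By Lemmas~\ref{lem:freeze} and~\ref{lem:flip}, each of these $2^N$ sets is nonempty with probability $\Pr(P_A\ne\emptyset)$. Hence $\Pr(P_A\ne\emptyset)=2^{-N}\Exp[r_A]$.

By Lemma~\ref{lem:generic}, a.s.\ the constant functions among the $s^A_u$ are nonzero and the others vanish on distinct hyperplanes. So $r_A$ is the number of regions of this arrangement. By Lemmas~\ref{lem:generic} and~\ref{lem:free}, the functions indexed by $S$ have a common zero exactly when $S$ is $A$-free, and their common zero set then has codimension $|S|$. Every term of \eqref{eq:zas} is therefore $1$, and
\begin{equation}\label{eq:pattern}
\Pr(P_A\ne\emptyset)=2^{-N}\big|\{S:S\text{ is $A$-free}\}\big|.
\end{equation}
Let $\mathbf A$ be a uniformly random subset of $V$. Summing \eqref{eq:pattern} over $A$ gives
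\begin{equation}\label{eq:sum}
\Exp[M(T)]=\sum_{|S|\le d}\Pr(S\text{ is $\mathbf A$-free}).
\end{equation}
If $|S_\ell|=k_\ell$, the variables $|\mathbf A_\ell\setminus S_\ell|$ are independent and binomial with parameters $n_\ell-k_\ell$ and $1/2$. This proves the formula.

The activation regions are open and convex, $\Phi$ is affine on each, and they cover the complement of finitely many hyperplanes. Every linear region therefore contains one, so $\Lambda(T)\le M(T)$.

Call $A$ \emph{live} if it meets every hidden layer. The polynomial $\partial_1\Phi^A$ is the sum of the monomials of the routes from the first input whose hidden neurons lie in $A$. If $A$ is live, each of its neurons lies on such a route. Different live sets thus a.s.\ give different gradients, and their activation regions lie in different linear regions. By \eqref{eq:pattern},
\begin{equation*}
\Exp[\Lambda(T)]\ge\sum_{|S|\le d}\Pr(S\text{ is $\mathbf A$-free and $\mathbf A$ is live}).
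\end{equation*}
In each layer, condition \eqref{eq:free} is either vacuous or already forces $\mathbf A_\ell\ne\emptyset$. By independence of the layers, each term is at least $\prod_\ell(1-2^{-n_\ell})$ times the corresponding term of \eqref{eq:sum}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Let $\mathbf S$ be uniform among the subsets of $V$ of size at most $d$, independently of $\mathbf A$. By \eqref{eq:sum},
\begin{equation*}
\Exp[M(T)]/B(N,d)=\Pr(\mathbf S\text{ is $\mathbf A$-free}).
\end{equation*}
This event occurs if $|\mathbf A_\ell|\ge d$ for all $\ell$. It fails if $\mathbf A_1=\emptyset$ and $\mathbf S$ meets layer $2$. This proves (i).

In (ii), Theorem~\ref{thm:dd} lets us replace $\Lambda$ by $M$. The size $|\mathbf S|$ is a binomial $(N,1/2)$ variable conditioned to be at most $d$. The ratio $\binom N{k-1}/\binom Nk=k/(N-k+1)$ shows that $|\mathbf S|/N\to\kappa\defeq\min(\gamma/L,1/2)$ in probability. Chebyshev's inequality for hypergeometric and binomial variables then gives
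\begin{equation*}
|\mathbf S_\ell|/n\to\kappa,\qquad|\mathbf A_\ell\setminus\mathbf S_\ell|/n\to(1-\kappa)/2
\end{equation*}
in probability. In the limit, the strongest condition in \eqref{eq:free} is the one for $\ell=1$, which compares $(1-\kappa)/2$ with $(L-1)\kappa$. The probability thus tends to $1$ if $\kappa<1/(2L-1)$ and to $0$ if $\kappa>1/(2L-1)$. Since $1/(2L-1)<1/2$, these are the two stated cases.
\end{proof}

\subsection{Fluctuations}

From now on we assume the hypotheses of Theorem~\ref{thm:clt}. Multiplying all biases by $a>0$ replaces $\Phi(x)$ by $a\Phi(x/a)$, so we may take $\sigma_b=1$. Let $\F_\ell$ be the $\sigma$-field generated by the first $\ell$ layers, and write $\Exp_\ell\defeq\Exp[\,\cdot\mid\F_\ell]$. Positive constants $c,C$ may depend on $L$, the $\alpha_\ell$ and an exponent $p$, but not on $N$ or on input points. An event is \emph{negligible} if its probability is $O(N^{-p})$ for every $p$, uniformly in any input points involved.

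Let $Z_{\ell,j}$ be the number of zeros of $s^{(\ell)}_j$. By the proof of Theorem~\ref{thm:1d}, these zeros are a.s.\ isolated sign changes. A neuron has at most one zero in each interval cut out by the earlier layers. Hence
\begin{equation}\label{eq:crude}
\sum_{\ell,j}Z_{\ell,j}\le\prod_{\ell=1}^L(n_\ell+1)\le(N+1)^L,
\end{equation}
so negligible events contribute $O(N^{-p})$ to the moments of these counts.

We compactify the input by writing $x=t/(1-|t|)$. For $t\in[-1,1]$ put $v(t)\defeq(t,1-|t|)^\top$, and let $e\defeq(0,1)^\top$. Let $\chi(y)$ equal $1$, $2^{-1/2}$ or $0$ according as $y$ is positive, zero or negative. Then $\chi(y)y=\relu(y)$ and $\chi(y)^2+\chi(-y)^2=1$. For any $J\colon[-1,1]\to\R^2$ define
\begin{equation*}
f_J(t)\defeq\langle J(t),v(t)\rangle,\qquad\hat J(t)\defeq\chi(f_J(t))\,J(t).
\end{equation*}
The local slope and intercept of a neuron are recorded by
\begin{align*}
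J_{1,j}(t)&\defeq\big(W^{(1)}_{j1},b^{(1)}_j\big)^\top,\\
J_{\ell+1,j}(t)&\defeq\sum_iW^{(\ell+1)}_{ji}\hat J_{\ell,i}(t)+b^{(\ell+1)}_je.
\end{align*}
For $J=J_{\ell,j}$, induction shows that $f_J$ is continuous and piecewise affine, that $f_J'=\langle J,v'\rangle$ almost everywhere, and that $f_J(t)=(1-|t|)s^{(\ell)}_j(x)$ for $|t|<1$.

Given $\F_{\ell-1}$, the processes $J_{\ell,j}$ are independent centered Gaussian processes with a common covariance $K_\ell(t,t')$. Here $K_1=\diag(2,1)$ and
\begin{equation}\label{eq:K}
K_{\ell+1}(t,t')=ee^\top+\frac2{n_\ell}\sum_j\hat J_{\ell,j}(t)\hat J_{\ell,j}(t')^\top.
\end{equation}
Write $K_\ell(t)\defeq K_\ell(t,t)$ and $\bar K_\ell\defeq\diag(2,\ell)$, and let $X_{k,j}(t)\defeq2\hat J_{k,j}(t)\hat J_{k,j}(t)^\top$. The symmetry $J\mapsto-J$ gives $\Exp_{k-1}X_{k,j}(t)=K_k(t)$. So \eqref{eq:K} telescopes to
\begin{equation}\label{eq:mart}
K_\ell(t)-\bar K_\ell=\sum_{k<\ell}\frac1{n_k}\sum_j\big(X_{k,j}(t)-\Exp_{k-1}X_{k,j}(t)\big).
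\end{equation}

\begin{lemma}\label{lem:est}
Let $J=J_{\ell,j}$, $f=f_J$ and $p\ge2$.
\begin{enumerate}[(a)]
\item $\|J(t)\|_p\le C$, $\|f(t)-f(t')\|_p\le C|t-t'|$, and $\|K_\ell(t)-\bar K_\ell\|_p\le CN^{-1/2}$.
\item There is an event $\Omega_\ell\in\F_{\ell-1}$ with negligible complement on which $v(t)^\top K_\ell(t)v(t)\ge c$ for all $t$.
\item Both $\|J(t)-J(t')\|_2$ and $\|\hat J(t)-\hat J(t')\|_2$ are at most $C(|t-t'|^{1/8}+N^{-p})$.
\item Let $t\ne t'$ lie both in $[-1,0]$ or both in $[0,1]$. Outside a negligible event in $\F_{\ell-1}$, the density of $(f(t),f(t'))$ given $\F_{\ell-1}$ is at most $C/|t-t'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:est}.
\end{proof}

We next linearize the conditional mean of $Z_{\ell,j}$. With $v=v(t)$, define
\begin{align*}
\lambda(K,t)&\defeq\frac{\sqrt{\det K}}{\pi\,v^\top Kv},\\
g_\ell(y,t)&\defeq\lambda(\bar K_\ell,t)\Big(y^\top\bar K_\ell^{-1}y-\frac{2\langle y,v\rangle^2}{v^\top\bar K_\ell v}\Big),\\
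Q_\ell(J)&\defeq\int_{-1}^1g_\ell(\hat J(t),t)\,dt.
\end{align*}

\begin{proposition}\label{prop:linear}
Up to an error of $L^2$ norm $O(1/N)$, the quantity $\Exp_{\ell-1}Z_{\ell,1}-1$ equals
\begin{equation*}
\sum_{k<\ell}\frac1{n_k}\sum_j\big(Q_\ell(J_{k,j})-\Exp_{k-1}Q_\ell(J_{k,j})\big).
\end{equation*}
\end{proposition}
\begin{proof}
We start from the conditional Kac--Rice formula of \cite{oh}, which in our coordinates reads
\begin{equation}\label{eq:kr}
\Exp_{\ell-1}Z_{\ell,1}=\int_{-1}^1\lambda(K_\ell(t),t)\,dt.
\end{equation}
To verify it, consider an interval cut out by the earlier layers. There the slope and intercept form one Gaussian vector with covariance $K\succeq ee^\top$. If $\det K>0$, the root of the corresponding affine function has the Cauchy density $\sqrt{\det K}/(\pi(x,1)K(x,1)^\top)$. This becomes $\lambda(K,t)$ because $dx=dt/(1-|t|)^2$. If $\det K=0$, then $K_{11}\le\det K$ forces zero slope, and a.s.\ there is no root. Summing over the intervals gives \eqref{eq:kr}. The same computation gives $\int_{-1}^1\lambda(\bar K_\ell,t)\,dt=1$.

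The derivative of $\lambda(\cdot,t)$ at $\bar K_\ell$ is
\begin{equation*}
D_t[H]=\lambda(\bar K_\ell,t)\Big(\tfrac12\operatorname{tr}(\bar K_\ell^{-1}H)-\frac{v^\top Hv}{v^\top\bar K_\ell v}\Big),
\end{equation*}
so $D_t[2yy^\top]=g_\ell(y,t)$. Put $H\defeq K_\ell(t)-\bar K_\ell$. On $\Omega_\ell$,
\begin{equation*}
\big|\lambda(K_\ell(t),t)-\lambda(\bar K_\ell,t)-D_t[H]\big|\le C|H|^2.
\end{equation*}
For $|H|$ below a fixed constant this is Taylor's theorem. For larger $|H|$ it follows from the bound $\lambda(K_\ell(t),t)\le C|K_\ell(t)|$, valid on $\Omega_\ell$. By Lemma~\ref{lem:est}(a), the integral of this remainder has $L^2$ norm $O(1/N)$. The complement of $\Omega_\ell$ contributes $O(N^{-p})$ by \eqref{eq:crude} and Lemma~\ref{lem:est}(a). Finally, substitute \eqref{eq:mart} into $\int D_t[H]\,dt$.
\end{proof}

Let $Z^{(m)}(J)$ be the number of consecutive pairs in the grid $2^{-m}\mathbb Z\cap[-1,1]$ at which $f_J$ has strictly opposite signs. Grid sign changes are also the basis of the calculation in \cite{kjk}. We need them to approximate the zero count in $L^2$, uniformly as the widths grow.

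\begin{proposition}\label{prop:grid}
For each $\ell\in\indexset{L}$,
\begin{equation*}
\lim_{m\to\infty}\limsup_{N\to\infty}\big\|Z_{\ell,1}-Z^{(m)}(J_{\ell,1})\big\|_2=0.
\end{equation*}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:grid}.
\end{proof}

The limit objects are a slope--intercept version of the infinite-width Gaussian process \cite{lee}. Let $G_\ell$ be the centered $\R^2$-valued Gaussian process on $[-1,1]$ with covariance $\Gamma_\ell$, where $\Gamma_1\defeq\diag(2,1)$ and
\begin{equation*}
\Gamma_{\ell+1}(t,t')\defeq ee^\top+2\,\Exp\big[\hat G_\ell(t)\hat G_\ell(t')^\top\big].
\end{equation*}
Call $\psi(J)$ \emph{admissible} if it is a Borel function of polynomial growth of finitely many values $J(t_i)$ and is continuous wherever all $f_J(t_i)\ne0$.

\begin{lemma}\label{lem:limit}
If $\psi$ is admissible, then $\Exp_{\ell-1}\psi(J_{\ell,1})\to\Exp\psi(G_\ell)$ in $L^p$ for every finite $p$.
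\end{lemma}
\begin{proof}
Symmetry gives $\Gamma_\ell(t,t)=\bar K_\ell$, so $f_{G_\ell}(t_i)\ne0$ a.s. The Gaussian expectation of $\psi$, as a function of the covariance matrix, is therefore continuous at $(\Gamma_\ell(t_i,t_j))_{i,j}$. By the moment bounds of Lemma~\ref{lem:est}(a), it suffices to show that $K_\ell(t,t')\to\Gamma_\ell(t,t')$ in probability. For $\ell=1$ they are equal. If the convergence holds for $\ell$, then the lemma holds for $\ell$ and applies to the entries of $\hat J(t)\hat J(t')^\top$. The average in \eqref{eq:K} differs from its conditional mean by $O(N^{-1/2})$ in $L^2$, so the convergence holds for $\ell+1$.
\end{proof}

Lemma~\ref{lem:est}(c) therefore holds for $G_\ell$ without the term $N^{-p}$. Since $G_\ell$ is Gaussian, Kolmogorov's criterion provides a continuous version, which we use. The sequence $Z^{(m)}(G_\ell)$ is a.s.\ nondecreasing. It is Cauchy in $L^2$ by Proposition~\ref{prop:grid} and Lemma~\ref{lem:limit}, applied to $(Z^{(m)}-Z^{(m')})^2$. Its limit $Z(G_\ell)\in L^2$ is the number of sign changes of $f_{G_\ell}$. We can now define the finite constant
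\begin{equation}\label{eq:tau}
\tau^2\defeq\sum_{k=1}^L\alpha_k\Var\Big(Z(G_k)+\sum_{\ell=k+1}^L\frac{\alpha_\ell}{\alpha_k}Q_\ell(G_k)\Big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
The difference $\sum_{\ell,j}Z_{\ell,j}-R(T)$ lies in $[0,(N+1)^L]$. Its mean is at most $N\sum_\ell2^{-n_\ell}$ by Theorem~\ref{thm:1d}, so it tends to $0$ in $L^2$. Next,
\begin{align*}
\sum_{\ell,j}Z_{\ell,j}-N&=\sum_{\ell,j}(Z_{\ell,j}-\Exp_{\ell-1}Z_{\ell,j})\\
&\quad+\sum_\ell n_\ell(\Exp_{\ell-1}Z_{\ell,1}-1).
\end{align*}
Define
\begin{align*}
Y_{k,j}&\defeq Z_{k,j}+\sum_{\ell>k}\frac{\alpha_\ell}{\alpha_k}Q_\ell(J_{k,j}),\\
\Xi_N&\defeq\frac1{\sqrt N}\sum_{k,j}(Y_{k,j}-\Exp_{k-1}Y_{k,j}).
\end{align*}
When the neurons are revealed one at a time, layer by layer, such centered terms are martingale differences and hence orthogonal. The $Q_\ell(J_{k,j})$ have bounded second moments, and $n_\ell/n_k\to\alpha_\ell/\alpha_k$. Proposition~\ref{prop:linear} therefore gives
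\begin{equation}\label{eq:reduce}
\big\|(R(T)-N)/\sqrt N-\Xi_N\big\|_2\to0.
\end{equation}

Define $Y^{(m)}_{k,j}$, $\Xi^{(m)}_N$ and $\tau_m^2$ by replacing each zero count by $Z^{(m)}$ and each $Q_\ell$ by its left Riemann sum on the same grid. The function $g_\ell(y,t)$ is a quadratic form in $y$ whose coefficients are Lipschitz in $t$. By Lemma~\ref{lem:est}(a),(c) and the inequality $\|\cdot\|_4\le\|\cdot\|_2^{1/4}\|\cdot\|_6^{3/4}$, the Riemann sums have $L^2$ error at most $C(2^{-m/32}+N^{-1})$. For $G_k$ the error is at most $C2^{-m/32}$. Hence $\tau_m^2\to\tau^2$. Orthogonality gives
\begin{equation*}
\|\Xi_N-\Xi_N^{(m)}\|_2\le\max_k\|Y_{k,1}-Y^{(m)}_{k,1}\|_2,
\end{equation*}
so Proposition~\ref{prop:grid} yields
\begin{equation}\label{eq:approx}
\lim_{m\to\infty}\limsup_{N\to\infty}\|\Xi_N-\Xi^{(m)}_N\|_2=0.
\end{equation}

Fix $m$. Both $Y^{(m)}_{k,j}$ and its square are admissible functions of $J_{k,j}$. By Lemma~\ref{lem:limit}, the conditional variances of the terms of $\Xi^{(m)}_N$ sum to
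\begin{equation*}
\sum_k\frac{n_k}N\Var\big(Y^{(m)}_{k,1}\mid\F_{k-1}\big)\to\tau_m^2\quad\text{in }L^1.
\end{equation*}
Their fourth moments sum to $O(1/N)$. The martingale central limit theorem gives $\Xi^{(m)}_N\Rightarrow\Normal(0,\tau_m^2)$, and taking expectations above gives $\Var(\Xi^{(m)}_N)\to\tau_m^2$. Letting $m\to\infty$ and using \eqref{eq:reduce} and \eqref{eq:approx} proves both limits in the theorem.

It remains to bound $\tau^2$ from below. Theorem~\ref{thm:1d}, Proposition~\ref{prop:grid} and Lemma~\ref{lem:limit} give $\Exp Z(G_L)=1$. Since $L\ge2$, the covariance of $f_{G_L}(-1)$ and $f_{G_L}(1)$ is
\begin{equation*}
2\,\Exp\big[\relu(f_{G_{L-1}}(-1))\,\relu(f_{G_{L-1}}(1))\big]\ge0.
\end{equation*}
These two centered jointly Gaussian variables thus have the same sign with probability at least $1/2$. In that case $Z(G_L)$ is even, so $|Z(G_L)-1|\ge1$. Hence $\Var(Z(G_L))\ge1/2$, and the term $k=L$ of \eqref{eq:tau} gives $\tau^2\ge\alpha_L/2$.
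\end{proof}

\section{Conclusion}

Under a symmetric initialization, the expected numbers of 1D breakpoints and of activation regions in any dimension depend only on the architecture, and we have computed both. For He-initialized 1D networks of fixed depth and proportional widths, the breakpoint count has Gaussian fluctuations of order $\sqrt N$.

Several questions remain. For $d\ge2$, Theorem~\ref{thm:dd} determines the mean number of linear regions only up to the factor $\prod_\ell(1-2^{-n_\ell})$, because activation regions on which $\Phi$ is constant can merge. Our central limit theorem does not cover $d\ge2$, non-Gaussian parameters, widths of different orders, or growing depth.

\appendices

\section{Derivation of the Moment and Density Estimates}\label{app:est}

We prove Lemma~\ref{lem:est}. We use the following consequence of the Marcinkiewicz--Zygmund inequality. For $p\ge2$, an average of $n$ conditionally independent variables with bounded $L^p$ norms is within $O(n^{-1/2})$ of its conditional mean in $L^p$.

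\subsection{Moments}

Conditional Gaussianity and \eqref{eq:K} give
\begin{equation*}
\|J_{\ell+1,j}(t)\|_p\le C\|\operatorname{tr}K_{\ell+1}(t)\|_{p/2}^{1/2}\le C(1+\|J_{\ell,1}(t)\|_p).
\end{equation*}
The first bound in (a) follows by induction. The second follows by integrating $f'=\langle J,v'\rangle$, and the third follows from \eqref{eq:mart}.

\subsection{Uniform lower bound on the variance}

Let $\rho(t)\defeq v^\top K_\ell(t)v$, the conditional variance of $f(t)$, and let $\bar\rho(t)\defeq v^\top\bar K_\ell v\ge1/2$. For $\ell=1$ they coincide. For $\ell\ge2$,
\begin{equation*}
\rho(t)=(1-|t|)^2+\frac2{n_{\ell-1}}\sum_i\relu\big(f_{J_{\ell-1,i}}(t)\big)^2.
\end{equation*}
So $\rho$ is absolutely continuous, with $\rho'=2(v')^\top K_\ell(t)v$ almost everywhere. Consequently
\begin{equation*}
\sup_t|\rho-\bar\rho|\le|K_\ell(0)-\bar K_\ell|+C\int_{-1}^1|K_\ell(t)-\bar K_\ell|\,dt.
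\end{equation*}
By (a), the right side is $O(N^{-1/2})$ in every $L^p$. Markov's inequality proves (b) with $\Omega_\ell\defeq\{\inf_t\rho(t)\ge1/4\}$.

\subsection{Increments}

Let $\varepsilon\defeq|t-t'|$. If $\chi(f(t))\ne\chi(f(t'))$, then $|f(t)|\le|f(t)-f(t')|$. So either $|f(t)|\le\sqrt\varepsilon$ or $|f(t)-f(t')|>\sqrt\varepsilon$. By (a) and (b), this has probability at most $C\sqrt\varepsilon+\Pr(\Omega_\ell^c)$. H\"older's inequality and the bound on $\|J(t)\|_4$ give
\begin{equation*}
\|\hat J(t)-\hat J(t')\|_2\le\|J(t)-J(t')\|_2+C(\varepsilon^{1/8}+N^{-p}).
\end{equation*}
The process $J_{1,j}$ is constant in $t$, and
\begin{equation*}
\|J_{\ell+1,j}(t)-J_{\ell+1,j}(t')\|_2=\sqrt2\,\|\hat J_{\ell,1}(t)-\hat J_{\ell,1}(t')\|_2.
\end{equation*}
Part (c) follows by induction.

\subsection{Two-point density}

Assume $t<t'$. For a real function $\phi$ put
\begin{equation*}
U(\phi)\defeq\Big(\phi(t),\ \frac{\phi(t')-\phi(t)}{t'-t}\Big)^\top.
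\end{equation*}
Let $\Sigma_\ell$ be the covariance of $U_j\defeq U(f_{J_{\ell,j}})$ given $\F_{\ell-1}$. We show by induction that there are positive constants with $c_\ell I\preceq\Sigma_\ell\preceq C_\ell I$ outside a negligible event. This proves (d), since the conditional covariance of $(f(t),f(t'))$ has determinant $(t'-t)^2\det\Sigma_\ell$.

For $\ell=1$, the vector $U_j$ is the image of $J_{1,j}$ under the matrix with rows $v(t)^\top$ and $(v')^\top$, where $v'$ is the constant derivative on the half-interval in question. This matrix has bounded entries and determinant $-1$, so the claim holds.

For the inductive step, let $\tilde U_j\defeq U(\relu\circ f_{J_{\ell,j}})$ and $w\defeq U(1-|\cdot|)$, so that $|w|\le\sqrt2$. Then
\begin{equation*}
\Sigma_{\ell+1}=ww^\top+\frac2{n_\ell}\sum_j\tilde U_j\tilde U_j^\top.
\end{equation*}
We have $|\tilde U_j|\le|U_j|$ always, and $\tilde U_j=U_j$ when $U_j\in[0,1]^2$. If $c_\ell I\preceq\Sigma_\ell\preceq C_\ell I$, the conditional density of $U_j$ is bounded below on $[0,1]^2$, and so
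\begin{equation*}
cI\preceq\Exp_{\ell-1}[\tilde U_j\tilde U_j^\top]\preceq2C_\ell I.
\end{equation*}
By (a), all moments of $U_j$ are bounded uniformly in $t,t'$. The average of the $\tilde U_j\tilde U_j^\top$ is therefore within $c/2$ of its conditional mean outside a negligible event. This completes the induction.

\section{Derivation of the Grid Approximation}\label{app:grid}

We prove Proposition~\ref{prop:grid}. The argument is a finite-width counterpart of the classical second-moment criteria for Gaussian zeros \cite{geman}. Write $J=J_{\ell,1}$, $f=f_J$, $Z=Z_{\ell,1}$ and $Z^{(m)}=Z^{(m)}(J)$. Since $0\le Z^{(m)}\le Z\le(N+1)^L$, we may restrict all expectations to $\Omega_\ell$. On this event $f$ a.s.\ vanishes at no dyadic point of $[-1,1]$. Set $m_N\defeq\lceil7L\log_2N\rceil$.

\subsection{The finest grid}

If $Z\ne Z^{(m_N)}$, some grid cell contains two zeros of $f$. Between them lies a zero $t_0$ of a neuron in an earlier layer, since otherwise the pre-activation would vanish on an interval.

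The event that some parameter exceeds $N$ in absolute value is negligible. Outside it, the recursion for $J$ shows that $f$ is $N^{3L}$-Lipschitz for large $N$, so $|f(t_0)|\le N^{3L}2^{-m_N}\le N^{-4L}$. There are at most $(N+1)^L$ candidates for $t_0$, and they are $\F_{\ell-1}$-measurable. Lemma~\ref{lem:est}(b) and a union bound give $\Pr(Z\ne Z^{(m_N)})\le CN^{-3L}$. Hence
\begin{equation}\label{eq:fine}
\Exp(Z-Z^{(m_N)})^2\le CN^{-L}.
\end{equation}

\subsection{One refinement}

Let $1\le m\le m_N$ and $\varepsilon\defeq2^{-m}$. Since $\varepsilon\ge N^{-7L}/2$, terms that are $O(N^{-p})$ for every $p$ can be absorbed into any fixed power of $\varepsilon$. For each of the $2^m$ odd multiples $t$ of $\varepsilon$ in $(-1,1)$, put
\begin{equation*}
\Delta_t\defeq f(t+\varepsilon)+f(t-\varepsilon)-2f(t),\quad
\sigma_t\defeq(\Exp_{\ell-1}\Delta_t^2)^{1/2}.
\end{equation*}
The interval $[t-\varepsilon,t+\varepsilon]$ lies in $[-1,0]$ or in $[0,1]$, where $v'$ is constant. Therefore
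\begin{equation*}
\Delta_t=\int_0^\varepsilon\langle J(t+r)-J(t+r-\varepsilon),v'\rangle\,dr,
\end{equation*}
and Lemma~\ref{lem:est}(c) gives $\|\sigma_t\|_2=\|\Delta_t\|_2\le C\varepsilon^{9/8}$.

Inserting $t$ into the grid changes the count only if the sign of $f(t)$ is opposite to that of both neighbors. In that case the count rises by $2$ and $|f(t)|\le|\Delta_t|$. With $I_t\defeq\mathbf 1_{\Omega_\ell}\indicator{|f(t)|\le m\sigma_t}$, we thus have on $\Omega_\ell$
\begin{equation*}
0\le Z^{(m)}-Z^{(m-1)}\le2\sum_tI_t+2\sum_t\indicator{|\Delta_t|>m\sigma_t}.
\end{equation*}
By the Gaussian tail bound, the last sum has $L^2$ norm at most $2^{m+1}\exp(-m^2/4)$.

For the first sum, treat the two halves of $[-1,1]$ separately. The $\sigma_t$ are $\F_{\ell-1}$-measurable. For $t\ne t'$ in the same half, Lemma~\ref{lem:est}(b),(d) and the Cauchy--Schwarz inequality give
\begin{align*}
\Exp I_t&\le Cm\,\Exp\sigma_t\le Cm\varepsilon^{9/8},\\
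\Exp[I_tI_{t'}]&\le\frac{Cm^2\,\Exp[\sigma_t\sigma_{t'}]}{|t-t'|}+O(N^{-p})\le\frac{Cm^2\varepsilon^{9/4}}{|t-t'|}.
\end{align*}
Since $\sum_{t\ne t'}|t-t'|^{-1}\le Cm\varepsilon^{-2}$, the sum of the $I_t$ over each half has second moment at most $Cm^3\varepsilon^{1/8}$. It follows that
\begin{equation}\label{eq:step}
\big\|(Z^{(m)}-Z^{(m-1)})\mathbf 1_{\Omega_\ell}\big\|_2\le Cm^{3/2}2^{-m/16},
\end{equation}
with $C$ independent of $m$ and $N$.

\subsection{Summing over scales}

For fixed $m$, add \eqref{eq:step} over the levels $m+1,\dots,m_N$ and use \eqref{eq:fine}. This gives
\begin{equation*}
\limsup_{N\to\infty}\|Z-Z^{(m)}\|_2\le C\sum_{i>m}i^{3/2}2^{-i/16},
\end{equation*}
which tends to $0$ as $m\to\infty$. \qed

\end{document}
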